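# How Much Structure Generalises? Sharp Risk Laws for Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpretable representation is useful only if it also predicts well on new data. Maximal Coding Rate Reduction (MCR²) places classes in orthogonal subspaces whose rank is set by the coding precision. Experiments with *SiMCoding* recently showed that lowering this rank to one improves accuracy and robustness, but left open why, and whether an intermediate rank is better. We answer both questions in Gaussian models by computing the test error of over-parameterised encoders at the global optimum. For linear encoders on noisy orthogonal subspaces, we prove matching upper and lower bounds for every precision and every signal spectrum. Rank one learns whenever any algorithm can, and no other rank has this property. For well-conditioned spectra, the intrinsic dimension attains the minimax rate. At high rank, every classifier built on the features falls to chance, however strong the signal. For two-layer ReLU networks of any width on clustered data with adversarial labels, we find the exact error exponents. At rank one, a wrong label costs only as much as a missing sample. With two classes and noise rate $\rho$, the exponent is proportional to $1-\rho$, against $(1-2\rho)^2$ for cross-entropy.

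## 1 Introduction

Applications such as clinical decision support need models whose representations can be inspected and whose predictions hold up on new data. MCR² [1, 2] addresses the first need directly: its optimal features form orthogonal subspaces, one for each class. It is usually run at high coding precision, so that each class fills as many dimensions as possible.

Zhou, Lanfranchi and Yang [3] challenged this practice. They proved that the precision bounds the rank of each class. They also found experimentally that a coarse precision giving rank one, called *SiMCoding*, generalises better than MCR² and tolerates wrong labels better than cross-entropy (CE). They conjectured that the extra dimensions capture noise, and left the best rank as an open question.

These questions cannot be settled by treating features as free variables, as in [1, 3, 4, 5]. Every rank then separates the training set perfectly, whatever the labels. Ranks differ only when an encoder produces the features and then meets a new sample. We therefore study encoders that attain the global maximum on a finite sample and determine their test error. To our knowledge, this has not been done for any coding rate reduction objective.

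Our contributions are the following.

- **A risk law for all precisions.** For linear encoders, we determine the test error up to constants, uniformly in the rank, sample size, input dimension and signal spectrum (Theorem 1). The lower bound holds for every classification head.
- **The right amount of structure.** A minimax bound (Theorem 2) shows that rank one is the only rank that succeeds whenever success is possible. An intermediate rank can give much smaller error, but a single surplus dimension can destroy consistency (Corollary 3).
- **Exact exponents under label noise.** For two-layer ReLU networks, we compute the error exponent as a function of the rank, and also that of CE (Theorem 4). The optimal rank-one network gives the mislabelled samples vanishing energy, without early stopping or knowledge of the noise rate.

## 2 Method

### 2.1 Preliminary

Let $X=[X_1,\dots,X_K]\in\mathbb R^{D\times m}$ contain $n$ samples for each of $K\ge2$ labels, so that $m=Kn$. Let $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$ be their features, and assume that $K$ divides $d$. We use the objective and normalisation of [3]:

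$$
\max_Z\ \Delta\mathcal R(Z)=\frac12\log\det(I+\alpha ZZ^\top)-\frac1{2K}\sum_{k}\log\det(I+K\alpha Z_kZ_k^\top)\quad\text{s.t. }\|Z_k\|_F^2=n, \tag{1}
$$

where $\alpha=d/(m\epsilon^2)$. Put $\beta=\alpha n$, $r_{\max}=\min\{n,d/K\}$ and

$$
f(t)=\log(1+t)-\tfrac1K\log(1+Kt),\qquad r(\epsilon)=\arg\max_{r\in\{1,\dots,r_{\max}\}} r f(\beta/r).
$$

We exclude the finitely many $\epsilon$ at which this maximum is tied. The next lemma sharpens Theorem 1 of [3] for balanced classes.

**Lemma 1.** *Let $r=r(\epsilon)$. The maximisers of (1) are exactly the matrices*

$$
Z=\sqrt{n/r}\;OV^\top, \tag{2}
$$

*where $O=[O_1,\dots,O_K]\in\mathbb R^{d\times Kr}$ and $V=[V_1,\dots,V_K]\in\mathbb R^{m\times Kr}$ have orthonormal columns, and the $r$ columns of $V_k$ are supported on the samples labelled $k$.*

As $\epsilon$ decreases, $r(\epsilon)$ takes every value from $1$ to $r_{\max}$. Choosing a precision is therefore the same as choosing a rank. *SiMCoding* aims at $r=1$, and high-precision MCR² has $r=r_{\max}$. The nearest subspace classifier (NSC) assigns a feature $z$ to $\arg\max_k\|O_k^\top z\|$.

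### 2.2 Minimum-Norm Encoders and Geometrical Interpretation

Many over-parameterised encoders attain the maximum in (1). We call one of them *minimum-norm* if its parameters have the least Euclidean norm among these. Vanishing weight decay selects such encoders: the penalised maximisers never exceed this norm, and their rate reduction tends to the maximum.

Consider a linear encoder $z=Wx$, where $x$ may be the output of a fixed feature map. Suppose that $X$ has full column rank, and put $M=(X^\top X)^{-1}$ and $X^+=MX^\top$. The maximisers whose rows lie in the span of the data are $W=ZX^+$, with $Z$ as in (2). For these, the NSC compares the *scores*

$$
S_k(x)=\|W_kx\|^2,\qquad W_k=V_k^\top X^+ .
$$

Since $\|W\|_F^2=\frac nr\sum_k\operatorname{tr}(V_k^\top MV_k)$, the norm is minimal when $V_k$ spans the $r$ bottom eigenvectors of the diagonal block $M_{kk}$.

Let $\Pi_k$ project onto the orthogonal complement of the samples with other labels. Then $M_{kk}^{-1}=X_k^\top\Pi_kX_k$. The minimum-norm encoder therefore takes the $r$ leading singular directions of $\Pi_kX_k$ and *divides each by its singular value*. A direction that contains only noise is amplified until it carries as much training energy as the strongest signal.

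### 2.3 The Risk Law

We use a union of noisy subspaces, the kind of data for which the coding rate was designed [6]. Samples are independent, and a sample of class $k$ is

$$
x=U_k\Theta^{1/2}g+\xi,\qquad g\sim N(0,I_s),\quad \xi\sim N(0,I_D). \tag{3}
$$

Here $U=[U_1,\dots,U_K]$ is unknown and has orthonormal columns, and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$ with $\theta_1\ge\dots\ge\theta_s>0$. Labels are correct in this section, and the test class is uniform. Constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and $s$.

Set $\theta_j=0$ for $j>s$ and define

$$
\gamma=\frac Dn,\qquad h_j=\frac{\theta_j}{\theta_j+\gamma},\qquad \nu_r=\Big(\sum_{j=1}^r(1-h_j)^2\Big)^{1/2},
$$

$$
\mathcal E(r)=\prod_{j=1}^{\min\{r,s\}}\min\Big\{1,\ \frac{\sqrt{\nu_r/\gamma}}{h_j}\Big\}. \tag{4}
$$

Each retained signal direction contributes a factor to (4). Each retained direction, with or without signal, increases the noise level $\nu_r$ that all the factors share.

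A *head* is any rule, possibly randomised, that predicts a class from the labelled training features and the test feature. The minimum-norm encoder is almost surely unique up to an orthogonal transformation of $\mathbb R^d$. We draw this transformation uniformly, so that it carries no side information.

**Theorem 1.** *Let $n\ge C$ and $D\ge Cn$. For any $\Theta$ and $\epsilon$, with $r=r(\epsilon)$, the following properties hold.*

- ***Upper bound:*** *With probability at least $1-Ce^{-cn}$, the NSC of the minimum-norm linear encoder has test error at most $C\mathcal E(r)$.*
- ***Lower bound:*** *On the same event, for every maximiser $W=ZX^+$, every classifier that sees the test point only through its scores has test error at least*

$$
\max\Big\{c\,\mathcal E(r),\ \ 1-\frac1K-C\Big(\frac{1+\gamma h_1^2}{\nu_r}\Big)^{1/4}\Big\}. \tag{5}
$$

- ***Arbitrary heads:*** *For the minimum-norm encoder, the expected test error of every head is at least (5).*

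We compare this with the best that any method can achieve. Let $\Lambda_j=\theta_j^2/(\theta_j+\gamma)=\gamma h_j^2/(1-h_j)$.

**Theorem 2.** *Let $n\ge C$ and $D\ge Cn$. For every learning algorithm, even one that knows $\Theta$, there is a $U$ for which the expected test error is at least $c\,\mathcal E_*$, where*

$$
\mathcal E_*=\prod_{j=1}^s\min\{1,\Lambda_j^{-1/2}\}.
$$

**Corollary 3.** *Consider sequences of models (3) with $K,s$ fixed, $n\to\infty$ and $D\ge Cn$, and use minimum-norm linear encoders.*

- ***Minimal structure suffices:*** *If some algorithm has vanishing worst-case expected error, then so does rank one with the NSC.*
- ***No other rank always suffices:*** *If $s=1$, $\gamma$ is bounded and $\theta_1\to\infty$, the error at rank one vanishes. The expected error at every rank $r\ge2$ stays bounded away from zero for every head.*
- ***Intermediate structure is rate-optimal:*** *If $\theta_1=O(\theta_s+\gamma)$ and $s\le r_{\max}$, then rank $s$ attains the minimax error up to a constant factor and an additive $Ce^{-cn}$.*
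- ***High rank gives chance accuracy:*** *If $r/\gamma^2\to\infty$, the expected accuracy of every head is at most $1/K+o(1)$, uniformly in $\Theta$.*

**The shape of the error curve.** For a flat spectrum, with $h_j=h$ and $\Lambda_j=\Lambda\ge1$ for $j\le s$, the law reads

$$
\mathcal E(r)\asymp\begin{cases}\Lambda^{-r/2},& r\le s,\\[2pt] \min\big\{1,\big(\sqrt r/(\gamma h^2)\big)^{s/2}\big\},& r>s.\end{cases}
$$

The two ways of choosing the wrong rank have very different costs. Too small a rank slows the rate. Too large a rank leaves an error of order at least $\gamma^{-s/2}$, even when the signal-to-noise ratio tends to infinity.

**The best rank in general.** By Theorem 1, minimising (4) gives the best error over all precisions, up to constants. The minimiser need not be $1$ or $s$. For $\Theta=\operatorname{diag}(\gamma^4,\gamma^4,\gamma)$ we have $\mathcal E(1)\asymp\gamma^{-2}$ and $\mathcal E(2)\asymp\gamma^{-4}$, while $\mathcal E(r)\gtrsim\gamma^{-3/2}$ for all $r\ge3$. For large $\gamma$, the third direction is easy to detect, yet preserving it is harmful.

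## 3 Robustness to Label Noise

We now allow the encoder to learn nonlinear features. Let

$$
F(x)=\sum_{j=1}^N a_j\,(w_j^\top x)_+
$$

be a two-layer ReLU network of any width $N\ge Kr$, with both layers trained. The *rank-$r$ network* is any minimum-norm maximiser of (1) with $r(\epsilon)=r$, followed by the NSC. The *CE network* has $K$ outputs and is any minimum-norm network that classifies every training sample with margin at least one. Up to scale, this is the limit of CE training under vanishing weight decay [7].

**Setup.** Each true class $k$ has $n$ independent samples $x=\sqrt\theta\,u_k+\xi$, with orthonormal $u_k$ and $\xi\sim N(0,I_D)$. We fix $K$ and $r$, let $n\to\infty$, and assume

$$
\sqrt\gamma\ll\theta\ll\gamma,\qquad\text{so that}\quad \Lambda:=\theta^2/\gamma=n\theta^2/D\to\infty .
$$

An adversary sees $X$ and then assigns the labels, using each label $n$ times. The fraction of class $k$ that receives label $l$ converges to $T_{kl}$. We assume that $T_{kk}>\max\{T_{kl},T_{lk}\}$ for $l\ne k$. This covers any such corruption of less than half of each class, and symmetric noise at any rate below $1-1/K$. Test error is measured against the true class.

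Let $T^{[r]}$ keep the $r$ largest entries in each column of $T$ and set the rest to zero. We assume that this matrix is unambiguous, which is automatic for $r=1$ and for $r\ge K$.

**Theorem 4.** *The following statements hold in probability.*

- ***Rate reduction:*** *The rank-$r$ network has test error $\exp(-(I_r+o(1))\Lambda/4)$, where*

$$
I_r=\min_{k\ne l}\Big(\sqrt{T_{kk}}-\sqrt{T^{[r]}_{kl}}\Big)^2,\qquad\text{so that}\quad I_1=\min_kT_{kk}.
$$

- ***Cross-entropy:*** *The CE network has test error $\exp(-(I_{\rm CE}+o(1))\Lambda/4)$, where*

$$
I_{\rm CE}=\min_{k\ne l}(T_{kk}-T_{kl})^2 .
$$

- ***Suppression of wrong labels:*** *At rank one, the mislabelled samples carry a vanishing fraction of $\|Z\|_F^2$.*

The exponent $I_r$ is non-increasing in $r$. Whenever $T\ne I$, rank one is strictly better than both CE and every fixed rank $r\ge K$. Since $\Lambda$ is proportional to $n$, its exponent is that of a clean training set with $n\min_kT_{kk}$ samples per class.

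**Table 1.** Exponents from Theorem 4 for two classes and noise rate $\rho$.

| Method | Exponent | $\rho=0$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ |
|---|---|---|---|---|---|---|
| Fixed rank $r\ge2$ | $1-2\sqrt{\rho(1-\rho)}$ | 1 | 0.40 | 0.20 | 0.08 | 0.02 |
| CE | $(1-2\rho)^2$ | 1 | 0.64 | 0.36 | 0.16 | 0.04 |
| Rank one | $1-\rho$ | 1 | **0.90** | **0.80** | **0.70** | **0.60** |

CE and rank one tie on clean labels and separate as the noise grows. This is the qualitative pattern in Table 2 of [3]. The reason is that CE must give every sample a margin, whereas (1) prescribes only the total energy of each label. With one dimension available, the cheapest place for that energy is the largest true cluster carrying the label. Further dimensions go to the largest groups of mislabelled samples.

## 4 Conclusion

In the models studied here, the coding precision has a precise statistical meaning. Rank one is the choice that is always consistent when learning is possible, and it has the best exponent under label noise. Further signal dimensions can improve the rate on clean data, while dimensions beyond these amplify noise in a way that no head can undo.

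The results assume balanced classes, orthogonal signal subspaces and isotropic Gaussian noise. They concern global optima under vanishing weight decay, not training trajectories. Theorem 1 is for linear encoders, and Theorem 4 is for two layers and fixed rank. Both use the class-wise normalisation of [3]; sample-wise normalisation would not allow mislabelled features to shrink. Extending the laws to that normalisation and to deeper networks remains open.

# Appendix

- **Appendix A** discusses related work.
- **Appendix B** contains the supporting lemmas and all proofs.

## A Related Work

### A.1 Maximal Coding Rate Reduction

Yu et al. [1] characterised the maximisers under rank constraints, and our proof of Lemma 1 follows their reduction to singular values. Wang et al. [4, 5] analysed the landscape of a regularised objective, and [3] related rank to precision. These results treat features as free variables. The analysis in [8] concerns the population objective under distribution shift.

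The closest work on label noise is [9]. For fixed orthogonal features, it shows that the clean subspace leads within an observed class exactly when the clean class outweighs each rival. This is the column condition on $T$ in Section 3. Its authors note that this does not determine the outcome of training. Theorem 4 determines the globally optimal network and its test error. FINE [10] filters noisy labels explicitly, using the leading eigenvector of each class. Theorem 4 shows that a similar filter emerges from (1) at rank one.

### A.2 Generalisation of Interpolating Models

Comparing a Gram matrix with a low-rank signal plus a multiple of the identity is a standard idea in benign overfitting [11]. Classifiers trained with logistic-type losses on noisy mixtures are studied in [12, 13, 14], and early stopping in [15]. In those problems the labels prescribe a target for each sample. Here the objective leaves $V$ free, and its choice decides the risk.

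Noise accumulation from too many features goes back at least to [16], and [17] observes an intermediate optimal rank for linear probes. That whitening can destroy information needed by a downstream learner appears in [18]. Our proof of Theorem 4 uses a stability version of the neuron-by-neuron duality arguments for maximum-margin networks; see, for example, [19].

## B Proofs

**Notations.** For matrices, $\|\cdot\|$ is the operator norm and $\sigma_j$ is the $j$-th largest singular value. Vector and matrix error terms are measured in norm. For a vector $v$, we write $v^+$ and $v^-$ for its entrywise positive and negative parts. TV is total variation distance.

### B.1 Preliminaries

We use standard eigenvalue inequalities [20], Gaussian singular value bounds, Gaussian concentration and the Hanson–Wright inequality [21]. We also use the following results.

- **Fischer's inequality [20].** The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Equality holds exactly when the matrix is block diagonal.
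- **Kosov's inequality [22, Theorem 3.5].** If $P_1,P_2$ are polynomials of degree two in the same Gaussian vector, their laws satisfy $\mathrm{TV}\le C\big(\|P_1-P_2\|_{L^2}/\sqrt{\operatorname{Var}P_2}\big)^{1/2}$, with $C$ absolute.
- **The Gaussian log-Sobolev inequality [23].** If $P$ has density $\varphi$ with respect to $N(0,I)$, then $\mathrm{KL}(P\|N(0,I))\le\frac12\mathbb E_P\|\nabla\log\varphi\|^2$.

*Proof of Lemma 1.* We have $f'(t)=(K-1)/(t^{-1}+K+1+Kt)$. Thus $f''$ is positive below $K^{-1/2}$ and negative above it. The function $tf'-f$ vanishes at zero, has derivative $tf''$ and tends to $-\infty$. Hence $f(t)/t$ increases strictly up to some $t_*$ and decreases strictly afterwards. This also gives the claims about $r(\epsilon)$ in Section 2.1.

Consider maximising $\sum_if(t_i)$ over $t_i\ge0$ with a fixed sum. Suppose that a maximiser has entries $0<a<b$. Stationarity gives $f'(a)=f'(b)$, so $ab=1/K$. Differentiating $f'(t)=f'(1/(Kt))$ gives

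$$
f''(a)+f''(b)=(1-b/a)f''(b)>0,
$$

which contradicts second-order optimality. So all nonzero entries of a maximiser are equal.

If $\beta\le r_{\max}t_*$, apply Fischer's inequality to $I+\alpha Z^\top Z$:

$$
2\Delta\mathcal R\le\sum_k\operatorname{tr}f(\alpha Z_k^\top Z_k)\le K\max_{r\in\mathbb N}rf(\beta/r).
$$

Every maximising $r$ is at most $\lceil\beta/t_*\rceil\le r_{\max}$. If $\beta>r_{\max}t_*$, apply it to $I+K\alpha Z^\top Z$ instead. Since $\operatorname{rank}Z\le Kr_{\max}$,

$$
2\Delta\mathcal R\le\operatorname{tr}f(\alpha Z^\top Z)\le Kr_{\max}f(\beta/r_{\max}).
$$

In both cases, equality holds exactly when the blocks $Z_k$ are mutually orthogonal and each has $r(\epsilon)$ equal nonzero singular values. This is (2). ∎

### B.2 Properties of Linear Maximisers

Write $B_k=U_k\Theta^{1/2}$ and $X_k=B_k\Gamma_k+\Xi_k$, with $\Gamma_k$ and $\Xi_k$ standard Gaussian. Then $X=UA+\Xi$, where $A$ is block diagonal with blocks $A_k=\Theta^{1/2}\Gamma_k$. Put

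$$
\delta=\gamma^{-1/2},\qquad \bar\nu=\nu_r/D .
$$

The assumption $D\ge Cn$ makes $\delta$ smaller than any constant required below. With probability at least $1-Ce^{-cn}$,

$$
\tfrac n2I\preceq\Gamma_k\Gamma_k^\top\preceq2nI\ \text{ for all }k,\qquad \|U^\top\Xi\|\le C\sqrt n,\qquad \|\Xi^\top\Xi-DI\|\le C\delta D. \tag{6}
$$

**Lemma 2.** *With probability at least $1-Ce^{-cn}$, the following hold for all classes $k,l$.*

1. *For the block diagonal matrix $G_0=DI+A^\top A$, we have $(1-C\delta)G_0\preceq X^\top X\preceq(1+C\delta)G_0$. The $j$-th smallest eigenvalue $\lambda_{k,j}$ of $M_{kk}$ satisfies $D\lambda_{k,j}\asymp1-h_j$ and $D\lambda_{k,j}\le(1+C\delta)(1-h_j/2)$.*
2. *If $w\in\operatorname{span}X$ and $X_k^\top w=0$, then $\|B_k^\top w\|\lesssim\|w\|$.*
3. *For $j\le s$, $\sigma_j(X^+B_k)\lesssim(h_j+\delta)/\sqrt n$.*
4. *For the minimum-norm encoder, if $j\le\min\{r,s\}$ and $h_j\ge C\delta$, then $\sigma_j(W_kB_k)\gtrsim h_j/\sqrt n$.*
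5. *For the minimum-norm encoder, $\big|\|W_k\|_F^2-\|W_l\|_F^2\big|\lesssim\bar\nu$.*

Part 2 says that a feature vanishing on the training samples of a class responds to that class only at noise level, however large $\Theta$ is.

*Proof.* **Part 1.** By (6), for any $b\in\mathbb R^m$,

$$
2|\langle Ab,U^\top\Xi b\rangle|\le C\delta(\|Ab\|^2+D\|b\|^2).
$$

Together with the bound on $\Xi^\top\Xi$, this gives the comparison with $G_0$. The $j$-th largest eigenvalue of $A_k^\top A_k$ lies in $[n\theta_j/2,2n\theta_j]$. Now invert the comparison, restrict to block $k$, and use $\gamma/(\gamma+\theta_j/2)\le1-h_j/2$.

**Part 2.** Let $w=Xb$ with $\|w\|=1$. Part 1 gives $\|Ab\|\lesssim1$ and $\|b\|\lesssim D^{-1/2}$. By (6),

$$
\Xi^\top w=Db+O(\sqrt n),\qquad p:=U_k^\top w=A_kb_k+O(\delta),
$$

where $b_k$ is the $k$-th block of $b$. The equation $X_k^\top w=0$ becomes $A_k^\top p+Db_k=O(\sqrt n)$. Take its inner product with $A_k^\top p$, and note that

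$$
D\langle A_kb_k,p\rangle\ge D(\|p\|^2-C\delta\|p\|)\ge-C^2n/4.
$$

We obtain $\|A_k^\top p\|^2\lesssim n+\sqrt n\|A_k^\top p\|$, so $\|A_k^\top p\|\lesssim\sqrt n$. Since $A_k^\top p=\Gamma_k^\top B_k^\top w$, the claim follows from (6).

**Part 3.** Let $u$ be column $i$ of $U_k$. If $\theta_i\le\gamma$, column $i$ of $X^+B_k$ has norm at most

$$
\sqrt{\theta_i}\,\|M\|\,\|X^\top u\|\lesssim(\theta_i+\sqrt{\theta_i})\sqrt n/D\lesssim(h_i+\delta)/\sqrt n .
$$

If $\theta_i>\gamma$, use $\|X^+X_k\|=1$ and $\|X^+\Xi_k\|\lesssim1$. These give $\|X^+B_k\Gamma_k\|\lesssim1$, so $\|X^+B_k\|\lesssim n^{-1/2}\lesssim h_i/\sqrt n$. Finally, $\sigma_j$ is at most the norm of the matrix with its first $j-1$ columns deleted.

**Part 4.** Let $v\in\operatorname{span}V_k$ be a unit vector in the span of the $j$ bottom eigenvectors, and put $w=(X^+)^\top v$. Then $X^\top w=v$ and $\|w\|^2\le\lambda_{k,j}$. Hence

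$$
1=\|X_k^\top w\|\le\sqrt{2n}\,\|B_k^\top w\|+\|\Xi\|\|w\|\le\sqrt{2n}\,\|B_k^\top w\|+(1+C\delta)(1-h_j/4).
$$

If $h_j$ exceeds a large multiple of $\delta$, then $\|B_k^\top w\|\gtrsim h_j/\sqrt n$. This holds on a $j$-dimensional space of vectors $v$, which proves the claim.

**Part 5.** We have $\|W_k\|_F^2=\sum_{j\le r}\lambda_{k,j}$. For $r\le s$, this is $O(\bar\nu)$ by Part 1. Suppose that $r>s$, so $\nu_r\gtrsim\sqrt r$.

Put $\Xi_\perp=(I-UU^\top)\Xi$ and $M^\circ=(\Xi_\perp^\top\Xi_\perp)^{-1}$. By (6), $\|M^\circ\|\le4/D$. The difference $M-M^\circ$ has rank at most $Ks$ and norm $O(1/D)$. Replacing $M$ by $M^\circ$ therefore changes each eigenvalue sum by $O(1/D)$.

By the Schur complement formula, $(M^\circ_{kk})^{-1}$ is distributed as $Y^\top Y$, where $Y$ is standard Gaussian of size $(D-Ks-m+n)\times n$. On the event (6), the eigenvalue sum agrees with the truncated sum

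$$
\sum_{j\le r}\max\{\sigma_j(Y),\sqrt D/2\}^{-2}.
$$

This function is $16\sqrt rD^{-3/2}$-Lipschitz in the Frobenius norm. It is therefore within $\sqrt r/D$ of its mean, except with probability $2e^{-cD}$. The mean does not depend on $k$. ∎

### B.3 Proof of Main Results

*Proof of Theorem 1.* Fix a training set satisfying Lemma 2. For a test point $x=B_kg+\xi$ of class $k$, write

$$
W_lx=\mu_l+\eta_l,\qquad \mu_l=W_lB_kg,\qquad \eta_l=W_l\xi\sim N(0,\Sigma_l),\qquad \Sigma_l=V_l^\top MV_l .
$$

For $l\ne k$, every vector $W_l^\top a$ satisfies the hypothesis of Lemma 2(2). Hence

$$
\|\Sigma_l^{-1/2}\mu_l\|\lesssim\|g\|\qquad(l\ne k). \tag{7}
$$

By Poincaré separation and Lemma 2(1), $\|\Sigma_l\|_F\gtrsim\bar\nu$ for every maximiser. For the minimum-norm encoder, $\|\Sigma_l\|_F\asymp\bar\nu$. Define

$$
p_k=\prod_{j\le\min\{r,s\}}\min\{1,\sqrt{\bar\nu}/\sigma_j(W_kB_k)\}.
$$

If some $j\le\min\{r,s\}$ has $h_j\le C\delta$, then $\nu_r\ge1/2$. In that case the $j$-th factor of (4) is bounded below by a constant, even with $h_j+\delta$ in place of $h_j$. Since $n\bar\nu=\nu_r/\gamma$, Lemma 2(3) and 2(4) give

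$$
p_k\gtrsim\mathcal E(r)\ \text{ for every maximiser},\qquad p_k\lesssim\mathcal E(r)\ \text{ for the minimum-norm encoder}. \tag{8}
$$

**Upper bound.** For $l\ne k$, the event $S_l\ge S_k$ implies

$$
\|\mu_k\|^2\le2|\langle\mu_k,\eta_k\rangle|+\|\mu_l\|^2+2|\langle\mu_l,\eta_l\rangle|+\big|\|\eta_l\|^2-\|\eta_k\|^2\big|.
$$

By (7) and the arithmetic–geometric mean inequality, it then implies $\|\mu_k\|^2\le C\bar\nu(\|g\|^2+J)$, where

$$
\bar\nu J=\frac{\langle\mu_k,\eta_k\rangle^2}{\|\mu_k\|^2}+\frac{\langle\mu_l,\eta_l\rangle^2}{\|\mu_l\|^2}+\big|\|\eta_l\|^2-\|\eta_k\|^2\big|
$$

and $0/0=0$. Given $g$, the first two terms are squares of centred Gaussians of variance $O(\bar\nu)$. Lemma 2(5) and the Hanson–Wright inequality control the third. Thus $\mathbb P(J\ge t\mid g)\le Ce^{-ct}$ for all real $t$, and we may take $c\le1/4$. Splitting according to the integer part of $\|g\|^2+J$,

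$$
\mathbb P(S_l\ge S_k)\lesssim\sum_{t\ge1}e^{-ct}\,\mathbb E\Big[e^{\|g\|^2/4}\,\mathbf 1\{\|W_kB_kg\|^2\le C\bar\nu t\}\Big]\lesssim\sum_{t\ge1}e^{-ct}t^{s/2}p_k .
$$

The last step integrates coordinate by coordinate in the right singular basis of $W_kB_k$. A union bound over $l$ and (8) prove the upper bound.

**Lower bound.** Take any maximiser $W=ZX^+$. Let $P_0$ be the law of the scores at $x=\xi$, and let $P_{k,g}$ be their law at $x=B_kg+\xi$ for fixed $g$. We pass from $P_0$ to $P_{k,g}$ by adding the shifts $\mu_l$ one block at a time.

By Lemma 2(1), the joint covariance $V^\top MV$ is within a factor $1\pm C\delta$ of a block diagonal matrix. The conditional covariance of $\eta_l$ given the other blocks is therefore at least $\Sigma_l/3$. Conditioning on those blocks, adding $\mu_l$ changes the law of the scores by

$$
\mathrm{TV}\lesssim\min\Big\{\|\Sigma_l^{-1/2}\mu_l\|,\ \big(\|\mu_l\|^2/\bar\nu\big)^{1/4}\Big\}. \tag{9}
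$$

The first bound is the usual one for a Gaussian shift. For the second, the conditional variance of $\|\eta_l\|^2$ is at least $\frac29\|\Sigma_l\|_F^2$, while

$$
\big\|\,\|\eta_l+\mu_l\|^2-\|\eta_l\|^2\big\|_{L^2}\le2\|\mu_l\|\,\|\Sigma_l\|_F^{1/2}+\|\mu_l\|^2 .
$$

Apply Kosov's inequality conditionally and average using Jensen's inequality. This proves the second bound when $\|\mu_l\|^2\le\|\Sigma_l\|_F$. Otherwise that bound is trivial.

Now restrict $g$ to the set $\{\|g\|\le t,\ \|W_kB_kg\|\le t\sqrt{\bar\nu}\}$, where $t$ is a small constant. Use the first bound in (9) with (7) for $l\ne k$, and the second for $l=k$. This gives $\mathrm{TV}(P_{k,g},P_0)\le1/4$ throughout the set. The set contains a box in the right singular basis with probability at least $cp_k$.

By (8), the score law of each class $k$ thus dominates $c\,\mathcal E(r)P_k'$, where $P_k'$ is a probability measure within $1/4$ of $P_0$. Since $\mathrm{TV}(P_1',P_2')\le1/2$, every classifier errs with probability at least $c\,\mathcal E(r)/(2K)$.

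For the other term in (5), Lemma 2(3) gives $\|\mu_l\|^2/\bar\nu\lesssim(1+\gamma h_1^2)\|g\|^2/\nu_r$ for every $l$. Apply the second bound in (9) to all blocks and average over $g$. Each class has a score law within $C((1+\gamma h_1^2)/\nu_r)^{1/4}$ of $P_0$. Accuracy exceeds $1/K$ by at most this amount.

**Arbitrary heads.** Multiply each $X_k$ on the right by an independent uniform orthogonal matrix. This preserves the law of the training set. It also preserves the set of minimum-norm encoders, since (1) depends on $X_k$ only through $X_kX_k^\top$. Each $V_k$ becomes a uniform frame $\widetilde V_k$ in its block, and these frames are independent of each other, of the original $X$, and of the test sample.

Because $O$ is uniform, the conditional law of the head's input $(Z,Wx)$ depends only on its Gram matrix. That matrix is determined by the pairs $(\widetilde V_k\widetilde V_k^\top,\widetilde V_kW_kx)$. Given $X$ and the test sample, these pairs are independent. Each consists of a uniform $r$-dimensional subspace and a uniform vector of length $\sqrt{S_k}$ in it.

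Every head is therefore equivalent in law to a randomised function of the scores. Apply the lower bound and average over $X$. The exceptional probability $Ce^{-cn}$ is absorbed into the constants in (5), because $n\ge C$ and $\nu_r\le\sqrt n$. ∎

*Proof of Theorem 2.* Draw $U$ uniformly, and reveal to the learner the training coefficients $\Gamma$ and the test coefficient $g$. Fix $g$ with all $|g_j|\le1$. Let $P_{k,g}$ be the law of $(\Gamma,X,x)$ when $x=B_kg+\xi$, and let $P_0$ be its law when $x=\xi$.

Given $(\Gamma,X)$, the test point is a Gaussian location mixture. The gradient of its log-density relative to $N(0,I)$ is $\mathbb E[B_kg\mid\Gamma,X,x]$. Writing $u_j$ for the columns of $U_k$, the log-Sobolev inequality gives

$$
\mathrm{KL}(P_{k,g}\|P_0)\le\frac s2\sum_j\theta_jg_j^2\;\mathbb E\big\|\mathbb E[u_j\mid\Gamma,X,x]\big\|^2 . \tag{10}
$$

Conditioning also on all the other columns of $U$ can only increase the last expectation. The prior of $u_j$ is then uniform on the unit sphere of a space of dimension $D'=D-Ks+1$, so $\mathbb Ee^{\langle a,u_j\rangle}\le e^{\|a\|^2/(2D')}$. The variational formula for relative entropy shows that

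$$
\|\text{posterior mean}\|^2\le\frac2{D'}\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior}).
$$

The expected divergence is a conditional mutual information. It is at most $\theta_j(n+g_j^2)/2$, by comparison with the Gaussian law in which the signal along $u_j$ is removed. The expectation in (10) is thus at most $\min\{1,\theta_j(n+1)/D'\}\lesssim h_j$. Hence $\mathrm{KL}(P_{k,g}\|P_0)\lesssim\sum_j\Lambda_jg_j^2$.

Consider the box $|g_j|\le t\min\{1,\Lambda_j^{-1/2}\}$, with $t$ a small constant. Pinsker's inequality gives $\mathrm{TV}(P_{k,g},P_0)\le1/4$ there, for every $k$. The conditional error is then at least $1/(2K)$, and the box has probability at least $c\,\mathcal E_*$. The worst-case error over $U$ is at least this average. ∎

*Proof of Corollary 3.* The first claim follows from $\mathcal E(1)=\min\{1,\Lambda_1^{-1/2}\}$ and $\mathcal E_*\ge\mathcal E(1)^s$. In the second, $\Lambda_1\to\infty$, while $\nu_r\ge1$ gives $\mathcal E(r)\ge\gamma^{-1/2}$ for $r\ge2$. In the third, $\nu_s$ is comparable to $1-h_j$ for every $j\le s$, so $\mathcal E(s)$ is comparable to $\mathcal E_*$. The fourth follows from (5), since $h_1\le1$ and $\nu_r\ge\sqrt{r-s}$ for $r>s$. ∎

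### B.4 Proof of Theorem 4

The last two bounds in (6), with $U=[u_1,\dots,u_K]$, hold with probability tending to one and do not involve the labels. We argue deterministically on this event. It suffices to prove each limit along a further subsequence of any given subsequence, so we pass to subsequences freely.

Put $h=\theta/\gamma$ and $R=Kr$. Then $h\to0$ and $\delta=o(h)$. Let $Q=[q_1,\dots,q_K]\in\mathbb R^{m\times K}$ contain the normalised indicators of the *true* classes. By (6),

$$
G:=X^\top X/D=I+hQQ^\top+O(\delta),\qquad G^{-1}=I-hQQ^\top+o(h).
$$

For a test point of class $k$, the vector $y=\sqrt D\,X^+x$ is Gaussian with mean $\sqrt\Lambda\,(q_k+o(1))$ and covariance $G^{-1}$.

A minimum-norm network has all its input weights in $\operatorname{span}X$, since projecting them preserves the training features. Discard zero neurons and write $F(x)=\sum_j\omega_ja_j(w_j^\top x)_+$, with unit vectors $a_j,w_j$ and $\omega_j>0$. By homogeneity, minimising the parameter norm minimises $\sum_j\omega_j$. For $p_j=X^\top w_j/\sqrt D$, we have $w_j^\top x=p_j^\top y$ and $p_j^\top G^{-1}p_j=1$. Thus, uniformly in $j$,

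$$
\|p_j\|^2=1+h\|Q^\top p_j\|^2+o(h). \tag{11}
$$

After a common rescaling of $F$, which does not affect predictions, the constraint (2) reads

$$
\sum_j\omega_ja_j(p_j^+)^\top=OV^\top. \tag{12}
$$

**Step 1: A competitor.** Call the samples of true class $k$ with label $l$ the *cell* $(k,l)$. For each label, subdivide the cells with $T^{[r]}_{kl}>0$ into a total of $r$ nonempty sets. The normalised indicators of these sets form an admissible $V$. An indicator $v$ of a set of size $\ell$ is realised by one neuron with input weight of norm

$$
(v^\top G^{-1}v)^{1/2}=1-h\ell/(2n)+o(h).
$$

With $\tau=\sum_{k,l}T^{[r]}_{kl}$, minimality gives

$$
\sum_j\omega_j\le R-h\tau/2+o(h). \tag{13}
$$

**Step 2: The largest cells are selected.** For the minimiser, put $b_j=O^\top a_j$ and

$$
\Delta_j=(1-\|b_j\|^2)+\|p_j^-\|^2+\|p_j^+-Vb_j\|^2=1+\|p_j\|^2-2\langle Vb_j,p_j^+\rangle .
$$

All three terms in the first expression are non-negative. The inner product of (12) with $OV^\top$ gives $\sum_j\omega_j\langle Vb_j,p_j^+\rangle=R$. By (11) and (13),

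$$
0\le\sum_j\omega_j\Delta_j\le h\Big(\sum_j\omega_j\|Q^\top p_j\|^2-\tau\Big)+o(h). \tag{14}
$$

In particular, $\sum_j\omega_j\Delta_j=O(h)$, and so $\sum_j\omega_j\|p_j-Vb_j\|\to0$. Multiplying (12) by $O^\top$ on the left and $V$ on the right now gives $\sum_j\omega_jb_jb_j^\top\to I_R$. Hence $\sum_j\omega_j\|Q^\top p_j\|^2=\|Q^\top V\|_F^2+o(1)$, and (14) yields

$$
\|Q^\top V\|_F^2\ge\tau-o(1).
$$

Let $\kappa_{kl}$ be the squared length of the projection of the normalised indicator of cell $(k,l)$ onto $\operatorname{span}V_l$, with $\kappa_{kl}=0$ for an empty cell. Then

$$
0\le\kappa_{kl}\le1,\qquad\sum_k\kappa_{kl}\le r,\qquad\|V_l^\top q_k\|^2=T_{kl}\kappa_{kl}+o(1).
$$

Under these constraints, the maximum of $\sum_{k,l}T_{kl}\kappa_{kl}$ is $\tau$. Since $T^{[r]}$ is unambiguous, near equality forces

$$
\|V_l^\top q_k\|^2\to T^{[r]}_{kl}. \tag{15}
$$

For $r=1$, this gives $\kappa_{ll}\to1$. Each column of $V$ is then concentrated on correctly labelled samples, which proves the third statement of the theorem.

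**Step 3: The neurons align with a basis.** The measures $\varrho_n=\sum_j\omega_j\delta_{b_j}$ on the unit ball of $\mathbb R^R$ have bounded mass. Pass to a weak limit $\varrho$. By Step 2, it is supported on the unit sphere and $\int bb^\top d\varrho=I$. Its mass is therefore $R$.

Split $b\in\mathbb R^R$ into label blocks $b^{(l)}\in\mathbb R^r$. The number $\langle b_i^{(l)},b_j^{(l)}\rangle$ is the inner product of the restrictions of $Vb_i$ and $Vb_j$ to label $l$. These are within $\sqrt{\Delta_i}$ and $\sqrt{\Delta_j}$ of non-negative vectors. It follows that $\langle b^{(l)},b'^{(l)}\rangle\ge0$ for all $b,b'$ in the support of $\varrho$. Consequently,

$$
R=\iint\langle b,b'\rangle^2\,d\varrho\,d\varrho\le\iint\langle b,b'\rangle\,d\varrho\,d\varrho=\Big\|\int b\,d\varrho\Big\|^2\le R.
$$

The last step uses $(\int\langle a,b\rangle\,d\varrho)^2\le R\int\langle a,b\rangle^2d\varrho=R$ for unit $a$.

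Equality forces $\langle b,b'\rangle\in\{0,1\}$ on the support. So $\varrho$ puts unit mass on each vector of an orthonormal basis. The blockwise inner products of two distinct basis vectors are non-negative and sum to zero, so they all vanish. Every block projector is thus diagonal in this basis, and each basis vector lies in a single block.

Apply a fixed orthogonal change of coordinates to each pair $(O_l,V_l)$. This changes neither the predictions nor (15), and lets us assume that $\varrho=\sum_i\delta_{e_i}$. The function $b\mapsto\|(Vb)^-\|$ is $1$-Lipschitz, and its integral against $\varrho_n$ tends to zero. Hence each column of $V$ is within $o(1)$ of a non-negative vector.

**Step 4: The exponent.** Put $\zeta=V^\top y$. By equicontinuity and homogeneity, $\int b\,(b^\top\zeta)_+\,d\varrho_n=\zeta^++o(\|\zeta\|)$ uniformly in $\zeta$. Therefore

$$
\|O^\top F(x)-\zeta^+\|\le\Psi(y):=\sum_j\omega_j|(p_j-Vb_j)^\top y|+o(1)\|V^\top y\| .
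$$

The function $\Psi$ has Lipschitz constant $o(1)$ and mean $o(\sqrt\Lambda)$. For every fixed $t>0$, Gaussian concentration gives

$$
\Lambda^{-1}\log\mathbb P(\Psi>t\sqrt\Lambda)\to-\infty. \tag{16}
$$

For test class $k$, the vector $\zeta/\sqrt\Lambda$ is Gaussian in the fixed dimension $R$, with covariance $(I+o(1))/\Lambda$. Along a subsequence, its mean tends to some $\mu$. By Step 3 and (15), $\mu\ge0$ and $\|\mu^{(l)}\|^2=T^{[r]}_{kl}$.

For $l\ne k$ and small $t$ of either sign, the distance from $\mu$ to the open set

$$
\big\{z:\ \|(z^{(l)})^+\|-\|(z^{(k)})^+\|>t\big\}
$$

equals $(\|\mu^{(k)}\|-\|\mu^{(l)}\|+t)/\sqrt2$. Indeed, the defining function is $\sqrt2$-Lipschitz, which gives the lower bound. For the upper bound, shorten $\mu^{(k)}$ and lengthen $\mu^{(l)}$ by equal amounts, using any non-negative direction if $\mu^{(l)}=0$.

The probability that $\zeta/\sqrt\Lambda$ lies in this set is therefore

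$$
\exp\Big(-\tfrac\Lambda4\big(\|\mu^{(k)}\|-\|\mu^{(l)}\|+t\big)^2+o(\Lambda)\Big).
$$

By (16), up to a negligible event, the event that label $l$ beats label $k$ lies between these events for $t>0$ and $t<0$. Let $t\to0$ and take the worst pair $(k,l)$. This proves the first statement.

**Step 5: Cross-entropy.** Let $L\in\mathbb R^{m\times K}$ contain the normalised indicators of the *labels*. Put $P=I-\mathbf 1\mathbf 1^\top/K$ and $\varkappa=\|Pe_l\|=\sqrt{1-1/K}$. Rescale the CE network so that the required margin of the columns of $\sum_j\omega_ja_j(p_j^+)^\top$ is $n^{-1/2}$.

The $K$ neurons with output weights $Pe_l$ and activations $Le_l$ are feasible. Hence $\sum_j\omega_j\le K\varkappa+o(1)$. Now put $b_j=L^\top p_j^+\ge0$. Averaging the margin constraints of label $l$ gives

$$
\sum_j\omega_j\langle a_j,Pe_l\rangle\,b_{jl}\ge\varkappa^2 . \tag{17}
$$

Take a weak limit of $\sum_j\omega_j\delta_{(a_j,b_j)}$. It has mass at most $K\varkappa$ and is supported where $\|a\|=1$, $b\ge0$ and $\|b\|\le1$. Summing (17) over $l$ shows that its integral of $\langle a,Pb\rangle$ is at least $K\varkappa^2$. On the other hand, on its support,

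$$
\|Pb\|^2=\varkappa^2\|b\|^2-\tfrac1K\sum_{l\ne l'}b_lb_{l'}\le\varkappa^2,
$$

with equality only at coordinate vectors. The limit thus has mass $K\varkappa$ and is supported on the points $(Pe_l/\varkappa,e_l)$. By (17), each of these has mass at least $\varkappa$, and hence exactly $\varkappa$.

We also have $\|p_j^-\|^2+\|p_j^+-Lb_j\|^2=\|p_j\|^2-\|b_j\|^2$, so $\sum_j\omega_j\|p_j-Lb_j\|\to0$. As in Step 4, $F(x)$ equals $P(L^\top y)^+$ up to a remainder satisfying (16). Multiplication by $P$ preserves differences between coordinates. For test class $k$, the mean of $L^\top y/\sqrt\Lambda$ tends to $(T_{k1},\dots,T_{kK})$. The calculation in Step 4, with blocks of size one, gives the exponent $I_{\rm CE}$. ∎
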